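# Polylogarithmic Time-Parallel Solvers for Parabolic PDEs with Prandtl–Ishlinskii Hysteresis and, in One and Two Dimensions, Preisach Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit schemes for parabolic equations with hysteresis are solved one time step after another, because each nonlinear system depends on the memory left by its predecessors. We show that this sequential order can be avoided. We consider $K$ uniform implicit Euler steps with linear finite elements on a shape-regular mesh, with mass lumping or $h^2=O(\tau)$. For scalar Prandtl–Ishlinskii hysteresis of total weight at most $L$, in any space dimension, the operator coupling all time steps is monotone and bi-Lipschitz in a norm with half a time derivative. Its condition number is $O((1+L)^2\log^3K)$, uniformly in the mesh size, the data and the history. The proof uses a nonlinear test function built by randomly shifted bisection. It follows that an extragradient method halves the error of the whole trajectory in $O((1+L)^2\log^3K)$ sweeps, each containing $K$ independent linear elliptic solves. For Preisach hysteresis with an integrably bounded and integrably Lipschitz distribution, an adaptive variant needs polylogarithmically many sweeps in space dimensions one and two, for arbitrary finite-energy data. The bounds are asymptotic and their constants are large.

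**Keywords:** Hysteresis, Parallel-in-time methods, Lipschitz stability, Preisach model

**MSC Classification:** 47J40, 65H10, 65M60, 65Y05

## 1 Introduction

The magnetization of a ferromagnetic sheet depends on the past reversals of the applied field. Coupling such a rate-independent memory with diffusion leads to the quasilinear equation

$$
\frac{\partial}{\partial t}\big[u+\mathcal W(u,\xi^0)\big]+\mathcal Au=f, \tag{1}
$$

where $\mathcal A$ is a linear, symmetric and coercive elliptic operator, and $\mathcal W$ is a hysteresis operator with initial memory $\xi^0$. The analytical background can be found in [1–3].

Convergence of implicit Euler finite element schemes for (1) with Preisach hysteresis goes back to Verdi and Visintin [4]. Xu and Cao [5] recently obtained first-order error estimates for Prandtl–Ishlinskii hysteresis. In [6], they showed that each time step is a strongly monotone piecewise smooth system whose switching points move with the history. They proved global convergence of a smoothing Newton method, and observed iteration counts that were insensitive to the mesh and the history. Egger and Engertsberger [7] analysed a semismooth Newton method for one increment of a vector hysteresis model. However efficient such a solver is, a transient with $K$ steps still requires $K$ solves in succession.

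Without hysteresis, this bottleneck can be removed. Time-parallel solvers with discretization-independent convergence are available for linear parabolic equations [8, 9]. Space-time methods have also been analysed for strongly monotone Lipschitz nonlinearities in the spatial operator [10–12], and Parareal has been applied to eddy currents [13]. The analyses in [8–12] use a linear time derivative. In (1), the nonlinearity stands under the time derivative and can retain a perturbation indefinitely. To our knowledge, no polylogarithmic iteration bound has been proved for a time-parallel solver of (1).

The first difficulty is the choice of norm. A single play operator has Lipschitz constant at least $\sqrt{K/2}$ in both the discrete $L^2$ and $H^1$ norms in time (Remark 3.1). In $H^{1/2}$ the loss is only logarithmic. The second difficulty is that the energy method does not control this norm. For the heat equation, one recovers it by testing with a Hilbert transform [11, 14], but that test provides no evident sign for the hysteresis term.

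This paper makes three contributions. They concern scalar hysteresis, uniform time steps and shape-regular meshes, with mass lumping or $h^2=O(\tau)$.

First, we construct a nonlinear substitute for the Hilbert transform. For Prandtl–Ishlinskii hysteresis it shows that the space-time error and residual are equivalent up to logarithmic factors in $K$ (Theorem 3.4). No angle condition on the mesh is needed, and the number and positions of the switching points do not enter.

Second, for the same class we obtain a globally convergent time-parallel solver that needs $O((1+L)^2\log^3K)$ sweeps per digit (Theorem 4.2). It uses fixed matrices and needs no Jacobian, smoothing or line search. The iteration itself is the anchored extragradient method of [15, 16], with restarts.

Third, we treat Preisach hysteresis, whose space-time operator need not be monotone. Under Assumption 2.1, we bound the number of sweeps in terms of a squared variation of the trajectory. In dimensions one and two, the energy estimate controls this variation up to one logarithm. This gives a polylogarithmic bound without smallness, convexity or regularity hypotheses on the solution (Theorem 5.3 and Proposition 5.4). In dimension three the bound remains conditional on the variation.

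Section 2 states the discrete problem. Section 3 proves the stability estimate, Section 4 derives the solver, and Section 5 extends it to the Preisach model. Section 6 concludes. The appendices prove two auxiliary estimates of known type.

## 2 Parabolic Problems with Hysteresis

Throughout, $K=2^J$ is the number of time steps and $\ell=J+1$. Other values of $K$ are covered by appending steps with zero load. For $u\in\mathbb R^{n\times K}$, we write $u^k\in\mathbb R^n$ for a time level and $u_i\in\mathbb R^K$ for the history at node $i$. We set $\Delta u^k=u^k-u^{k-1}$, and $\|x\|_A^2=x^TAx$ for a positive semidefinite matrix $A$.

### 2.1 Hysteresis Operators and Structural Assumptions

Fix $u^0\in\mathbb R^n$ and measurable initial memories with $|u_i^0-\xi_i^0(r)|\le r$. For piecewise linear inputs, the play with threshold $r\ge0$ is given by

$$
\xi_i^k(r)=\operatorname{med}\big(u_i^k-r,\ \xi_i^{k-1}(r),\ u_i^k+r\big), \tag{2}
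$$

where med denotes the median. Only increments of the output matter, so we define it by

$$
w_i^k=\int\!\!\int_{\xi_i^0(r)}^{\xi_i^k(r)}\omega_i(r,\sigma)\,d\sigma\,d\mu(r). \tag{3}
$$

Here $\mu$ is a nonnegative measure on $[0,\infty)$, such as Lebesgue measure or a quadrature rule.

**Assumption 2.1** (Distribution). The functions $\omega_i$ are measurable and nonnegative, and for every $i$,

$$
\int\sup_\sigma\omega_i(r,\sigma)\,d\mu(r)\le L,\qquad \int\operatorname{Lip}\omega_i(r,\cdot)\,d\mu(r)\le L'.
$$

Formula (3) is the *Preisach model*. The *Prandtl–Ishlinskii model* is the case $L'=0$, in which $\omega_i$ does not depend on $\sigma$. The Lorentzian distribution used in [6] satisfies Assumption 2.1, since it obeys $\omega+|\partial_\sigma\omega|\le C(1+r^2)^{-1}$.

For a fixed past, $\Delta w_i^k$ is a nondecreasing $L$-Lipschitz function of $u_i^k$ that vanishes at $u_i^{k-1}$.

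### 2.2 Numerical Approximation

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz polyhedron. Let $V\subset H^1(\Omega)$ consist of the functions vanishing on a Dirichlet part of the boundary. The symmetric form of $\mathcal A$ satisfies $\alpha\|v\|_{H^1}^2\le a(v,v)\le\beta\|v\|_{H^1}^2$ on $V$, with $\alpha>0$.

Let $\psi_1,\dots,\psi_n$ be the nodal basis of the linear finite element space $V_h\subset V$ on a shape-regular simplicial mesh. The largest and smallest element diameters are $h$ and $h_{\min}$. With $\tau=T/K$, set

$$
M_{ij}=(\psi_j,\psi_i),\quad d_i=\int_\Omega\psi_i,\quad S_{ij}=\tau a(\psi_j,\psi_i),\quad b_i^k=\int_{(k-1)\tau}^{k\tau}(f,\psi_i)\,dt,
$$

and $D=\operatorname{diag}(d_i)$. Mass lumping replaces $M$ by $D$. Collecting all steps of the scheme in [6, Problem 2.4] gives the following system.

**Problem 2.1.** Find $u\in\mathbb R^{n\times K}$ such that

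$$
H(u)^k:=M\Delta u^k+D\Delta w^k+Su^k-b^k=0,\qquad k=1,\dots,K. \tag{4}
$$

**Assumption 2.2** (Matrices). The matrix $D$ is positive diagonal, $S$ is symmetric positive definite, and $M$ is symmetric. There are constants $c_m\ge0$ and $c_a\ge1$ such that, in the sense of quadratic forms,

$$
0\le M\le D\le M+c_mS,\qquad c_a^{-1}\mathcal E(x)\le\|x\|_S^2\le\mathcal E(x),
$$

where $\mathcal E(x)=\sum_{i<j}c_{ij}(x_i-x_j)^2+\sum_ic_ix_i^2$ for some $c_{ij},c_i\ge0$.

Each step of (4) is continuous and strongly monotone in $u^k$. Hence $H$ is a bijection. We denote its zero by $u_*$.

**Remark 2.1.** The finite element matrices satisfy Assumption 2.2. On an element $\mathsf T$, the quantity $\|v_h\|_{H^1(\mathsf T)}^2$ is equivalent to
$$|\mathsf T|\Big(h_{\mathsf T}^{-2}\sum_{i<j}(v_i-v_j)^2+\sum_iv_i^2\Big),$$
with sums over its vertices. Thus $c_a$ depends only on $\beta/\alpha$, $N$ and shape regularity. Moreover,
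$$v^T(D-M)v=\sum_{\mathsf T}\sum_{i<j}(\psi_i,\psi_j)_{\mathsf T}(v_i-v_j)^2\le h^2\|\nabla v_h\|^2 ,$$
where Dirichlet vertices are included with value zero. One can therefore take $c_m=h^2/(\alpha\tau)$, or $c_m=0$ with mass lumping.

## 3 Space-Time Structure

### 3.1 Half a Time Derivative

A history $e\in\mathbb R^K$ is extended by zero to $\mathbb Z$. Its 2-variation is the norm given by

$$
[e]^2=\sup_{k_0<k_1<\dots<k_m}\sum_l|e^{k_l}-e^{k_{l-1}}|^2 .
$$

In particular, $\max_k|e^k|\le[e]/\sqrt2$. We also use the antiperiodic extension $\check e$, with $\check e^{k+K}=-\check e^k$, to define the Hilbert norm

$$
|e|_*^2=\sum_{j=0}^J2^{-j}\sum_{k=1}^K|\check e^k-\check e^{k-2^j}|^2 .
$$

This is a discrete $H^{1/2}$ norm. It is diagonal in the Fourier basis $(\exp(\mathrm ik\theta))_k$, where $\theta\in(-\pi,\pi]$ and $\exp(\mathrm iK\theta)=-1$. Its eigenvalues are

$$
\lambda(\theta)=\sum_{j=0}^J2^{-j}|1-\exp(\mathrm i2^j\theta)|^2\in[4/K,\,8]. \tag{5}
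$$

Let $\mathbb E$ denote the average over a shift $s\in\{1,\dots,K\}$, and put

$$
Q_{j,s}(e)=\sum_{p\in s+2^j\mathbb Z}|e^{p+2^j}-e^p|^2\le[e]^2,\qquad B(y,v)=\sum_{k=1}^K\Delta y^k\,v^k .
$$

**Lemma 3.1.** For $e,y,v\in\mathbb R^K$,

$$
|e|_*^2\le2\sum_{j=0}^J\mathbb E\,Q_{j,s}(e)\le2\ell[e]^2,\qquad [e]^2\le8\ell|e|_*^2,\qquad |B(y,v)|\le4\sqrt\ell\,[y]\,|v|_* .
$$

These are discrete forms of classical embeddings between Besov and 2-variation spaces [17]. The proof is in Appendix A.

For $e\in\mathbb R^{n\times K}$, define

$$
\|e\|_{\mathcal S}^2=\sum_k\|e^k\|_S^2,\qquad \|e\|_X^2=\sum_id_i|e_i|_*^2+\|e\|_{\mathcal S}^2 .
$$

The dual norm $\|\cdot\|_{X'}$ refers to the Euclidean pairing $\langle\cdot,\cdot\rangle$. By Lemma 3.1,

$$
\sum_id_i\max_k|e_i^k|^2\le4\ell\|e\|_X^2. \tag{6}
$$

### 3.2 Differences of Plays

**Definition 3.1.** A history $y\in\mathbb R^K$ *follows* $e\in\mathbb R^K$ if $y^k$ lies between $y^{k-1}$ and $e^k$ for $k=1,\dots,K$.

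For the zero extensions, the condition then holds for every $k\in\mathbb Z$. Every history follows itself.

**Lemma 3.2.** If two plays have the same threshold and initial memory, the difference of their outputs follows the difference of their inputs. If $y$ follows $e$, then $\max_k|y^k|\le\max_k|e^k|$ and $[y]\le[e]$. Moreover,

$$
\delta^k(y):=\int_{y^{k-1}}^{y^k}(e^k-t)\,dt\ge0,\qquad \sum_{k\in\mathbb Z}\delta^k(y)=B(y,e)\ge\tfrac12|y^K|^2. \tag{7}
$$

*Proof.* The median is nondecreasing in each argument and commutes with adding a constant to all arguments. A difference of two medians therefore lies between the smallest and largest differences of their arguments. Applied to (2), this proves the first claim.

Write $y^k=(1-\vartheta_k)y^{k-1}+\vartheta_ke^k$ with $\vartheta_k\in[0,1]$, taking $\vartheta_k=1$ outside $\{1,\dots,K\}$. Mark the indices independently with probabilities $\vartheta_k$, and let $\pi(k)$ be the last marked index not exceeding $k$. By induction, $y^k$ is the expectation of $e^{\pi(k)}$. Since $\pi$ is nondecreasing, convexity gives both norm bounds.

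Between $y^{k-1}$ and $y^k$, the quantity $e^k-t$ has the sign of $\Delta y^k$, so $\delta^k(y)\ge0$. Finally,
$$\delta^k(y)=\Delta y^ke^k-\tfrac12\big(|y^k|^2-|y^{k-1}|^2\big),\qquad \delta^{K+1}(y)=\tfrac12|y^K|^2 .$$
Summation proves (7). ∎

Inequality (7) is the classical monotonicity of the play [2, 3]. Lipschitz estimates in $p$-variation are known for the related Skorokhod map [18].

### 3.3 A Nonlinear Test Function

The next proposition is the main step. Property (a) recovers the increments of $e$ at a given scale, whatever the plays do. Property (c) allows the construction to be applied at each node separately while keeping control of the spatial gradient.

**Proposition 3.3.** Fix $L\ge0$. For $0\le j\le J$ and $1\le s\le K$, there are maps $\mathcal T_{j,s}:\mathbb R^K\to\mathbb R^K$ with $\mathcal T_{j,s}(0)=0$ and the following properties.

(a) Let $g=e+\int y_r\,d\nu(r)$, where each $y_r$ follows $e$ and $\nu\ge0$ has mass at most $L$. Then
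$$Q_{j,s}(e)\le6(1+L)\,B\big(g,\ \mathcal T_{j,s}(e)+3e\big).$$

(b) $[\mathcal T_{j,s}(e)]^2\le5[e]^2$.

(c) $\mathbb E\,\|\mathcal T_{j,s}(e)-\mathcal T_{j,s}(e')\|_2^2\le18\ell\,\|e-e'\|_2^2$, where $\|\cdot\|_2$ is the Euclidean norm.

*Proof.* **Construction.** Put $\gamma=1/(3(1+L))$. Partition $\mathbb Z$ into blocks $I=(p,q]$ with $p\in s+2^j\mathbb Z$ and $q=p+2^j$. Define a sequence $z$ by setting $z=e$ at all block endpoints and then bisecting. If $z$ is known at the endpoints $p',q'$ of a subblock with integer midpoint $m$, set

$$
z^m=\operatorname{med}(z^{p'},e^m,z^{q'}).
$$

Thus $z$ is monotone on each $[p,q]$. For $k\in I$, let

$$
c_I=\gamma(e^q-e^p),\qquad \tilde v^k=\operatorname{sign}(c_I)\,\big(|c_I|-|e^k-z^k|\big)_+ .
$$

We define $v=\mathcal T_{j,s}(e)$ as the restriction of $\tilde v$ to $\{1,\dots,K\}$. The function $(c,x)\mapsto\operatorname{sign}(c)(|c|-|x|)_+$ is 1-Lipschitz in each variable. We abbreviate $Q=Q_{j,s}(e)$.

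**Proof of (a).** Fix a block. The construction is odd in $e$, so we may assume $e^q\ge e^p$. Every subblock in the bisection satisfies

$$
z^{p'}<z^{q'}\quad\Longrightarrow\quad e^{p'}\le z^{p'}<z^{q'}\le e^{q'}. \tag{8}
$$

This holds for the whole block. Suppose it holds for $(p',q']$. If $z^{p'}<z^m$, then $z^{p'}<z^{q'}$, so $e^{p'}\le z^{p'}$. Also $z^m=\min(e^m,z^{q'})\le e^m$. This proves (8) for the left half, and the right half is symmetric.

Let $\chi(x)=(c_I-|x|)_+$, and let $\Psi$ be a primitive of $\chi$. Suppose $y$ follows $e$. Since $\chi$ is 1-Lipschitz, for $k\in I$ we have

$$
\begin{aligned}
\Delta y^k\,\tilde v^k+\delta^k(y)
&\ge\int_{y^{k-1}}^{y^k}\chi(t-z^k)\,dt\\
&=\Psi(y^k-z^k)-\Psi(y^{k-1}-z^{k-1})+\int_{z^{k-1}}^{z^k}\chi(y^{k-1}-t)\,dt .
\end{aligned} \tag{9}
$$

The last integral is nonnegative, and $\Psi$ has oscillation $c_I^2$. Summing over the block gives

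$$
\sum_{k\in I}\Delta y^k\tilde v^k\ge-c_I^2-\sum_{k\in I}\delta^k(y). \tag{10}
$$

For $y=e$ we obtain more. The telescoping sum vanishes, since $e=z$ at $p$ and $q$. By (8) for subblocks of length one, the last integral in (9) is at least
$$c_I\Delta z^k-\tfrac12|\Delta e^k|^2=c_I\Delta z^k-\delta^k(e).$$
Hence

$$
\sum_{k\in I}\Delta e^k\tilde v^k\ge\gamma|e^q-e^p|^2-2\sum_{k\in I}\delta^k(e). \tag{11}
$$

Now sum over all blocks. For any $y$ following $e$, including $y=e$,
$$\sum_{k\in\mathbb Z}\Delta y^k\tilde v^k=B(y,v)-y^K\tilde v^{K+1},\qquad |y^K\tilde v^{K+1}|\le B(y,e)+\tfrac12\gamma^2Q,$$
where the inequality uses (7). Thus (7), (10) and (11) give

$$
B(y,v+3e)\ge-\tfrac32\gamma^2Q,\qquad B(e,v+3e)\ge\big(\gamma-\tfrac12\gamma^2\big)Q .
$$

Consequently,
$$B(g,v+3e)\ge\big(\gamma-\tfrac32(1+L)\gamma^2\big)Q=\frac{Q}{6(1+L)} .$$

**Proof of (b).** Consider any increasing sequence of indices. If two consecutive indices $k,k'$ lie in the same set $I\cap[1,K]$, then
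$$|v^k-v^{k'}|\le|e^k-e^{k'}|+|z^k-z^{k'}|.$$
Since $z$ is monotone on each block, the squares of these increments sum to at most $2[e]^2+2Q$.

Each set $I\cap[1,K]$ contains endpoints of at most two of the remaining increments, and $|v|\le|c_I|$ there. These increments contribute at most $4\gamma^2Q\le Q$. The total is at most $5[e]^2$.

**Proof of (c).** Put $\eta=e-e'$. For $0\le i\le j$, let $(p_i,q_i]$ be the interval of the grid $s+2^i\mathbb Z$ that contains $k$, and set

$$
\bar\eta^k=\max_{0\le i\le j}\max\big(|\eta^{p_i}|,|\eta^{q_i}|\big).
$$

The median is nonexpansive in the maximum norm, and $q_0=k$. Induction along the bisection therefore gives $|z^k-z'^k|\le\bar\eta^k$. It follows that
$$|v^k-v'^k|\le(2\gamma+2)\bar\eta^k\le3\bar\eta^k .$$
Finally,

$$
\sum_k(\bar\eta^k)^2\le2\sum_{i=0}^j2^i\sum_{p\in s+2^i\mathbb Z}|\eta^p|^2 .
$$

The right-hand side has average $2(j+1)\|\eta\|_2^2$. ∎

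### 3.4 Two-Sided Stability

Set

$$
\Lambda_+=12(1+c_m)(1+L)\,\ell,\qquad \Lambda_-=300\sqrt{c_a}\,(1+c_m)(1+L)\,\ell^2 .
$$

**Theorem 3.4** (Stability). Let Assumptions 2.1 and 2.2 hold with $L'=0$. Then, for all $u,\hat u\in\mathbb R^{n\times K}$,

$$
\langle H(u)-H(\hat u),u-\hat u\rangle\ge\|u-\hat u\|_{\mathcal S}^2, \tag{12}
$$

$$
\Lambda_-^{-1}\|u-\hat u\|_X\le\|H(u)-H(\hat u)\|_{X'}\le\Lambda_+\|u-\hat u\|_X. \tag{13}
$$

*Proof.* Let $e=u-\hat u$, $g=e+w-\hat w$ and $\rho=\|H(u)-H(\hat u)\|_{X'}$. By Lemma 3.2, each $g_i$ has the form required in Proposition 3.3(a), with $d\nu=\omega_i\,d\mu$. Since $\sum_k(e^k)^TM\Delta e^k\ge0$, inequality (7) gives (12). In particular,

$$
\|e\|_{\mathcal S}^2\le\rho\|e\|_X. \tag{14}
$$

Because $0\le D-M\le c_mS$, every $\varphi\in\mathbb R^{n\times K}$ satisfies

$$
\Big|\langle H(u)-H(\hat u),\varphi\rangle-\sum_id_iB(g_i,\varphi_i)\Big|\le(1+2c_m)\|e\|_{\mathcal S}\|\varphi\|_{\mathcal S}. \tag{15}
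$$

Lemmas 3.1 and 3.2 give $|B(g_i,\varphi_i)|\le12(1+L)\ell\,|e_i|_*|\varphi_i|_*$. This proves the upper bound in (13).

For the lower bound, fix $j$ and put $v_i=\mathcal T_{j,s}(e_i)$, using the same shift $s$ at all nodes. Property (b) and Lemma 3.1 yield $|v_i|_*^2\le80\ell^2|e_i|_*^2$. Apply property (c) to the pairs $(e_i,e_{i'})$ and $(e_i,0)$ that occur in $\mathcal E$. This gives

$$
\mathbb E\|v\|_{\mathcal S}^2\le\mathbb E\sum_k\mathcal E(v^k)\le18\ell\sum_k\mathcal E(e^k)\le18\ell c_a\|e\|_{\mathcal S}^2 .
$$

Hence $\varphi=v+3e$ satisfies

$$
\mathbb E\|\varphi\|_X\le12\sqrt{c_a}\,\ell\|e\|_X,\qquad \mathbb E\|\varphi\|_{\mathcal S}\le12\sqrt{c_a}\,\ell\|e\|_{\mathcal S}.
$$

By property (a), (15) and (14),

$$
\begin{aligned}
\sum_id_i\,\mathbb E\,Q_{j,s}(e_i)
&\le72\sqrt{c_a}(1+L)\ell\,\big(\rho\|e\|_X+(1+2c_m)\|e\|_{\mathcal S}^2\big)\\
&\le144\sqrt{c_a}(1+c_m)(1+L)\ell\,\rho\|e\|_X .
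\end{aligned}
$$

Sum over $j$, use the first inequality of Lemma 3.1, and add (14). The result is $\|e\|_X^2\le\Lambda_-\rho\|e\|_X$. ∎

**Remark 3.1.** Let $K\ge2$, and drive a play with $r>0$ and zero initial memory as follows. The input is $0$ before $k_0=K/2$, equals $2r$ at $k_0$, and equals $r$ afterwards. A small perturbation $e$ changes the output by $e^{k_0}\mathbf 1_{k\ge k_0}$. A spike at $k_0$ is amplified by at least $\sqrt{K/2}$ in the Euclidean norm. A ramp proportional to $\min(k,k_0)$ is amplified by $\sqrt{K/2}$ in the norm $(\sum_{k=1}^K|\Delta e^k|^2)^{1/2}$. This is why we use neither norm.

**Remark 3.2.** The proof uses the plays only through Definition 3.1. It therefore also applies when they are replaced by linear recursions $y^k=(1-\vartheta_k)y^{k-1}+\vartheta_ke^k$, with arbitrary $\vartheta_k\in[0,1]$ depending on the node and threshold. Space-time Jacobians of this form, whether semismooth or smoothed, satisfy the same bounds (13).

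## 4 Time-Parallel Extragradient Method

### 4.1 Parallel Sweeps

Let $P$ be the Gram matrix of the norm $\|\cdot\|_X$. A *sweep* consists of a bounded number of residual evaluations, norm evaluations and vector updates, together with one application of $P^{-1}$. The *depth* of a computation is the length of its longest chain of dependent operations.

**Proposition 4.1.** Consider the finite element matrices of Section 2.2. Suppose that $\mu$ consists of $n_r$ atoms, and that $\omega_i$ and its primitive in $\sigma$ can be evaluated at unit cost. Then a sweep requires $K$ mutually independent linear solves with the matrices $\lambda(\theta)D+S$. The rest of the sweep takes $O(nK(n_r+\ell))$ operations and depth $O(\log(2nn_rK))$.

*Proof.* Each update (2) is a projection onto an interval. The projection onto $[a_1,a_2]$ followed by an interval projection $\Pi'$ equals the projection onto $[\Pi'a_1,\Pi'a_2]$. All $K$ states of a play are thus obtained by a parallel prefix computation, with work $O(K)$ and depth $O(\ell)$ [19].

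By (5), the antiperiodic Fourier transform in time turns $P$ into a block diagonal matrix with blocks $\lambda(\theta)D+S$. The remaining operations are fast Fourier transforms, sparse products and sums. ∎

The number $n_r$ does not enter any of the sweep counts below.

### 4.2 Algorithm and Convergence

**Algorithm 4.1** (One anchored extragradient cycle [16]). Let $F=P^{-1}H$ and $\bar m=\lceil4\Lambda_+\Lambda_-\rceil$. Given $z_0\in\mathbb R^{n\times K}$, compute for $m=0,\dots,\bar m-1$

$$
\begin{aligned}
\bar z_m&=z_m+\frac{z_0-z_m}{m+1},\\
z_{m+1/2}&=\bar z_m-\frac{m}{m+1}\,\Lambda_+^{-1}F(z_m),\\
z_{m+1}&=\bar z_m-\Lambda_+^{-1}F(z_{m+1/2}).
\end{aligned}
$$

Return $z_{\bar m}$.

**Theorem 4.2** (Convergence for Prandtl–Ishlinskii hysteresis). Let Assumptions 2.1 and 2.2 hold with $L'=0$. For every initial guess, one cycle gives

$$
\|z_{\bar m}-u_*\|_X\le\tfrac12\|z_0-u_*\|_X .
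$$

Repeated cycles therefore reduce the error by a factor $\varepsilon\in(0,1)$ in at most

$$
C\sqrt{c_a}\,(1+c_m)^2(1+L)^2\,\ell^3\log(2/\varepsilon)
$$

sweeps, where $C$ is an absolute constant.

*Proof.* By Theorem 3.4, $F$ is monotone and $\Lambda_+$-Lipschitz in the Hilbert space $X$. For such an operator, Lee and Kim [16] proved

$$
\|F(z_m)\|_X\le\frac{2\Lambda_+}{m}\|z_0-u_*\|_X,\qquad m\ge1. \tag{16}
$$

Their argument is recalled in Appendix B. By (13), $\|z_m-u_*\|_X\le\Lambda_-\|F(z_m)\|_X$. Take $m=\bar m$. ∎

The use of an error bound in place of strong monotonicity is classical for extragradient methods [20]. Theorem 3.4 supplies that bound here.

**Remark 4.1.** Exact elliptic solves are unnecessary. Each block may be replaced by a symmetric matrix that depends only on $|\theta|$ and lies between $\lambda(\theta)D+S$ and $c_p(\lambda(\theta)D+S)$. In the resulting norm, (13) holds with $c_p\Lambda_-$ in place of $\Lambda_-$, and the arguments of Sections 4 and 5 apply with constants depending on $c_p$.

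For example, rounding $\lambda(\theta)$ up to a power of two leaves only $O(\ell)$ distinct matrices, which can be factorized once. If uniform elliptic preconditioners with nearly linear work and polylogarithmic depth are used, the whole transient costs nearly linear work in $nn_rK$ and polylogarithmic depth per digit, for fixed $L$, $c_a$ and $c_m$. The blocks are spectrally equivalent to diagonally dominant matrices, for which [21] gives a randomized construction of such preconditioners, with logarithmic dependence on the condition number.

## 5 Preisach Hysteresis

Now let $L'>0$. We freeze the distribution on time windows selected by the algorithm, and then bound the number of windows. In this section $C$ depends only on $c_a$ and $c_m$.

### 5.1 Frozen Distributions

A *window* is a dyadic integer interval $I=(p,q]\subset(0,K]$. Given the state $(u^p,\xi^p)$, the unknown on $I$ is $x^k=u^{p+k}-u^p$, $1\le k\le|I|$. Let $H_I(x)$ be the corresponding residual (4). Norms on $I$ are defined with $|I|$ in place of $K$. All previous estimates remain valid with the same $\ell$ and $\Lambda_\pm$.

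Let $H_I^0$ be the residual obtained by replacing $\omega_i(r,\sigma)$ with $\omega_i(r,\xi_i^p(r))$. It is of Prandtl–Ishlinskii type. Put

$$
G_I=H_I-H_I^0,\qquad \varrho=\big(200L'\ell^{3/2}\Lambda_-\big)^{-1}.
$$

Let $\Pi$ project each nodal history $x_i$ radially onto the ball $|x_i|_*\le\varrho$. Define

$$
\tilde H_I=H_I^0+G_I\circ\Pi\quad\text{if }|I|>1,\qquad \tilde H_I=H_I\quad\text{if }|I|=1 .
$$

Thus $\tilde H_I(x)=H_I(x)$ whenever $\Pi x=x$.

For $|I|>1$, a *window cycle* starting from $x$ is Algorithm 4.1 applied to $z\mapsto H_I^0(z)+G_I(\Pi x)$, with $z_0=x$. For $|I|=1$, it is Algorithm 4.1 applied to $H_I$.

**Lemma 5.1.** The map $\tilde H_I$ is a bijection, and

$$
\frac{3}{4\Lambda_-}\|x-\hat x\|_X\le\|\tilde H_I(x)-\tilde H_I(\hat x)\|_{X'}\le2\Lambda_+\|x-\hat x\|_X. \tag{17}
$$

Each window cycle multiplies the distance to the zero of $\tilde H_I$ by at most $7/8$.

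*Proof.* First let $|I|=1$. Then $P=4D+S$, and
$$H_I(x)-H_I(\hat x)=(M+D\Theta+S)(x-\hat x)$$
for a diagonal matrix $\Theta$ with entries in $[0,L]$. The matrix in parentheses lies between $P/(4(1+c_m))$ and $(1+L)P$. Thus (12) and (13) hold, and the proof of Theorem 4.2 applies.

Now let $|I|>1$. Fix a node and a threshold, and consider two nodal histories $x,\hat x$. Let $\eta,\hat\eta$ be the corresponding play outputs minus $\xi^p$. A constant input leaves the play at $\xi^p$, so Lemma 3.2 gives

$$
[\eta]\le[x],\qquad[\hat\eta]\le[\hat x],\qquad[\eta-\hat\eta]\le[x-\hat x].
$$

The difference of the two remainders in the inner integral of (3) is the product $\kappa\,(\eta-\hat\eta)$, where

$$
\kappa^k=\int_0^1\big(\omega(r,\xi^p+t\eta^k+(1-t)\hat\eta^k)-\omega(r,\xi^p)\big)\,dt .
$$

We have $[\kappa]\le\operatorname{Lip}\omega(r,\cdot)\max([x],[\hat x])$. Also, for any history $y$,
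$$[\kappa y]\le\max_k|\kappa^k|\,[y]+[\kappa]\max_k|y^k|\le\sqrt2\,[\kappa][y].$$

Apply these estimates to the projected histories, integrate in $r$, and use Lemma 3.1. Since $\Pi$ is nonexpansive in $|\cdot|_*$, the map $G_I\circ\Pi:X\to X'$ has Lipschitz constant at most

$$
32\sqrt2\,L'\ell^{3/2}\varrho\le\frac1{4\Lambda_-}.
$$

Together with Theorem 3.4, this gives (17). It also shows that $x\mapsto(H_I^0)^{-1}(y-G_I(\Pi x))$ is a contraction with constant $1/4$ for every $y$. Hence $\tilde H_I$ is bijective.

Let $\Phi$ be this contraction for $y=0$, and let $x_\dagger$ be its fixed point. By Theorem 4.2, the result $x_+$ of a window cycle satisfies

$$
\|x_+-x_\dagger\|_X\le\tfrac12\|x-\Phi x\|_X+\|\Phi x-x_\dagger\|_X\le\big(\tfrac58+\tfrac14\big)\|x-x_\dagger\|_X .\qquad∎
$$

**Algorithm 5.1** (Adaptive windows). Given a tolerance $\varepsilon>0$, process the window $(0,K]$. A window $I$ is processed as follows.

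1. Starting from $x=0$, perform window cycles until $\max_k\|\tilde H_I(x)^k\|_{D^{-1}}\le\varepsilon$.
2. If $|I|=1$ or $\Pi x=x$, accept $u^{p+k}=u^p+x^k$ and advance the memory to the end of $I$.
3. Otherwise discard $x$. Process the left half of $I$, and then the right half.

### 5.2 Variation of the Trajectory

For a trajectory $u$ and a window $I=(p,q]$, define

$$
\operatorname{Var}(u;I)=\max_{p\le k_0<\dots<k_m\le q}\sum_l\|u^{k_l}-u^{k_{l-1}}\|_\infty^2,\qquad \operatorname{Var}(u)=\operatorname{Var}(u;(0,K]).
$$

Call $I$ *calm* for $u$ if $\operatorname{Var}(u;I)\le\varrho^2/(16\ell)$. On a calm window, the increments $x^k=u^{p+k}-u^p$ satisfy

$$
|x_i|_*^2\le2\ell[x_i]^2\le4\ell\operatorname{Var}(u;I)\le\varrho^2/4\qquad\text{for all }i. \tag{18}
$$

The factor two in the middle inequality accounts for the final jump of the zero extension. The variation is superadditive over disjoint windows, and there are $\ell$ window lengths. Therefore

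$$
\#\{\text{windows that are not calm for }u\}\le16\ell^2\varrho^{-2}\operatorname{Var}(u). \tag{19}
$$

Fix $R>0$ with $R^2\ge\|u^0\|_S^2+\sum_k\|b^k\|_{D^{-1}}^2$. For the finite element scheme we take $R^2=\tau E_0$, where $E_0>0$ satisfies

$$
E_0\ge a(u_h^0,u_h^0)+\|f\|_{L^2(0,T;L^2(\Omega))}^2 .
$$

This choice is admissible because $\|v_h\|_{L^2}\le\|v\|_D$.

**Lemma 5.2.** Suppose that $\|H(u)^k\|_{D^{-1}}\le R/\sqrt K$ for all $k$. Then $\max_k\|u^k\|_S\le CR$. For the finite element scheme with $N\le2$, we also have

$$
\operatorname{Var}(u)\le C'(1+L)E_0\,(1+|\log h_{\min}|), \tag{20}
$$

where $C'$ depends only on $c_m$, $\alpha$, $\Omega$ and shape regularity.

*Proof.* The trajectory $u$ solves (4) exactly with the load $\tilde b=b+H(u)$, and $\sum_k\|\tilde b^k\|_{D^{-1}}^2\le4R^2$. Test step $k$ with $\Delta u^k$. Since $\Delta w_i^k\Delta u_i^k\ge0$,

$$
\|\Delta u^k\|_M^2+\tfrac12\|\Delta u^k\|_S^2+\tfrac12\big(\|u^k\|_S^2-\|u^{k-1}\|_S^2\big)\le\|\tilde b^k\|_{D^{-1}}\|\Delta u^k\|_D .
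$$

Using $D\le M+c_mS$ and Young's inequality, we obtain

$$
\max_k\|u^k\|_S^2+\sum_k\big(\|\Delta u^k\|_D^2+\|\Delta u^k\|_S^2\big)\le CR^2. \tag{21}
$$

The equation gives $\|Su^k\|_{D^{-1}}\le\|\tilde b^k\|_{D^{-1}}+(1+L)\|\Delta u^k\|_D$, and hence

$$
\sum_k\|Su^k\|_{D^{-1}}^2\le C(1+L)^2R^2. \tag{22}
$$

Let $I=(p,q]$ be any integer interval in $(0,K]$, and put

$$
Y_I^2=\sum_{k\in I}\|\Delta u^k\|_D^2,\qquad Z_I^2=\sum_{k\in I}\|Su^k\|_{D^{-1}}^2 .
$$

For $k\in I$, let $z^k$ be $u^k$ minus the mean of $u$ over $I$. Then $\|z^k\|_D\le|I|^{1/2}Y_I$ and $\sum_{k\in I}\|Sz^k\|_{D^{-1}}^2\le Z_I^2$. The mean of $\|z^k\|_S^2$ over $I$ is therefore at most $Y_IZ_I$. Moreover,

$$
\sum_{k=p+2}^q\big|\|z^k\|_S^2-\|z^{k-1}\|_S^2\big|=\sum_{k=p+2}^q\big|(\Delta u^k)^TS(z^k+z^{k-1})\big|\le2Y_IZ_I .
$$

Thus $\|z^k\|_S^2\le3Y_IZ_I$ throughout $I$. Writing $u^q-u^p=z^q-z^{p+1}+\Delta u^{p+1}$ gives

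$$
\|u^q-u^p\|_S^2\le18Y_IZ_I+3\|\Delta u^{p+1}\|_S^2 .
$$

Sum over the intervals of any partition. By Cauchy–Schwarz, (21) and (22),

$$
\sum_l\|u^{k_l}-u^{k_{l-1}}\|_S^2\le C(1+L)R^2 .
$$

For $N\le2$, the discrete Sobolev inequality reads $\|v_h\|_\infty^2\le C'(1+|\log h_{\min}|)\,a(v_h,v_h)$. It follows from the inverse estimate $\|v_h\|_\infty\le C'h_{\min}^{-N/t}\|v_h\|_{L^t}$ and the embedding $\|v_h\|_{L^t}\le C'\sqrt t\,\|v_h\|_{H^1}$, with $t=2+|\log h_{\min}|$. Since $\|v\|_S^2=\tau a(v_h,v_h)$ and $R^2=\tau E_0$, this proves (20). ∎

### 5.3 Convergence

Let $d_{\min}=\min_id_i$, and let $\lambda_S$ be the largest eigenvalue of $D^{-1}S$. By (5), any residual $y$ on a window satisfies

$$
(8+\lambda_S)^{-1/2}\max_k\|y^k\|_{D^{-1}}\le\|y\|_{X'}\le\frac K2\max_k\|y^k\|_{D^{-1}}. \tag{23}
$$

**Theorem 5.3** (Convergence for Preisach hysteresis). Let Assumptions 2.1 and 2.2 hold with $L'>0$, and let

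$$
0<\varepsilon\le\min\Big\{\frac R{\sqrt K},\ \frac{\sqrt{d_{\min}}\,\varrho}{3K\Lambda_-}\Big\}.
$$

Then Algorithm 5.1 returns a trajectory $u$ with $\|H(u)^k\|_{D^{-1}}\le\varepsilon$ at every time step. The total number of sweeps is at most

$$
C(1+L)^2\ell^3\,\Big(1+L'^2(1+L)^2\ell^9\operatorname{Var}(u)\Big)\,\log\frac{2(1+L)(1+\lambda_S)KR}{\varepsilon}. \tag{24}
$$

For the finite element scheme with $N\le2$, the quantity $\operatorname{Var}(u)$ satisfies (20).

*Proof.* Step 1 terminates by Lemma 5.1, and windows of length one are always accepted. On an accepted window, $\tilde H_I(x)=H_I(x)$. Hence the algorithm terminates with the stated residual, and Lemma 5.2 applies to its output $u$.

We claim that no rejected window is calm for $u$. Suppose that a calm window $I=(p,q]$ is processed, and let $x$ be the trial solution from Step 1. At that moment the first $p$ steps are already final. The increments $\hat x^k=u^{p+k}-u^p$ of the final output therefore satisfy $H_I(\hat x)^k=H(u)^{p+k}$, for the same operator $H_I$ that was used in the trial.

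By (18), $\tilde H_I(\hat x)=H_I(\hat x)$. Thus (17) and (23) imply

$$
\|x-\hat x\|_X\le\tfrac43\Lambda_-K\varepsilon\le\tfrac49\sqrt{d_{\min}}\,\varrho .
$$

It follows that $|x_i|_*\le(\frac12+\frac49)\varrho<\varrho$ at every node. So $I$ is accepted, which proves the claim.

Each rejection creates two windows. By (19), the number of processed windows is at most

$$
1+32\ell^2\varrho^{-2}\operatorname{Var}(u)\le1+CL'^2(1+L)^2\ell^9\operatorname{Var}(u).
$$

On each window, $\tilde H_I(0)^k=Su^p-b^{p+k}$, so Lemma 5.2 gives $\|\tilde H_I(0)\|_{X'}\le C\sqrt KR$. By Lemma 5.1 and (23), the residual tested in Step 1 is at most

$$
C(8+\lambda_S)^{1/2}\Lambda_+\Lambda_-\sqrt KR\,(7/8)^m
$$

after $m$ cycles. Each cycle takes at most $C(1+L)^2\ell^3$ sweeps. Multiplying the numbers of windows, cycles and sweeps gives (24). ∎

A small residual at every step is also what sequential time stepping with a residual tolerance provides. The next proposition converts it into an error bound.

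**Proposition 5.4.** Let Assumptions 2.1 and 2.2 hold with $L'>0$, and put

$$
W=1+16\ell^2\varrho^{-2}\operatorname{Var}(u_*),\qquad\Gamma=4\sqrt\ell\,(1+L)K\Lambda_- .
$$

If $\max_k\|H(u)^k\|_{D^{-1}}\le\varepsilon$ and $\Gamma^W\varepsilon\le\sqrt{d_{\min}}\,\varrho$, then $\max_k\|u^k-u_*^k\|_D\le\Gamma^W\varepsilon$.

*Proof.* Bisect $(0,K]$ until every window has length one or is calm for $u_*$. By (19), this produces at most $W$ windows.

Let $I=(p,q]$ be the $m$-th window, and let $\zeta_i=\max_{k\le p}|u_i^k-u_{*,i}^k|$. Assume inductively that $\|\zeta\|_D+\varepsilon\le\Gamma^{m-1}\varepsilon$, which holds for $m=1$. Form $H_I$ from the exact state at $p$, and put

$$
x_*^k=u_*^{p+k}-u_*^p,\qquad \hat x^k=u^{p+k}-u_*^p .
$$

By Lemma 3.2, replacing the first $p$ steps of $u$ by those of $u_*$ changes each output $w_i^k$ by at most $L\zeta_i$. Therefore

$$
\|H_I(\hat x)^k\|_{D^{-1}}\le\varepsilon+(1+2L)\|\zeta\|_D .
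$$

Let $\tilde x$ solve $\tilde H_I(\tilde x)=H_I(\hat x)$. Since $\tilde H_I(x_*)=0$, estimates (17) and (23) yield

$$
\|\tilde x-x_*\|_X\le\frac{\Gamma^m\varepsilon}{3\sqrt\ell}\le\tfrac13\sqrt{d_{\min}}\,\varrho .
$$

If $|I|>1$, this and (18) show that $\Pi\tilde x=\tilde x$. In either case $H_I(\tilde x)=H_I(\hat x)$, so $\tilde x=\hat x$ by injectivity. By (6), including the window $I$ increases $\|\zeta\|_D$ by at most $\frac23\Gamma^m\varepsilon$. Since $\Gamma\ge3$, the induction closes. ∎

**Corollary 5.5.** Consider the finite element scheme with $N\le2$ under Assumption 2.1. Fix $\Omega$, $T$, $\alpha$, $\beta$, $L$, $L'$, $E_0$, the shape regularity and an upper bound for $c_m$. For every $\delta\in(0,1)$, a trajectory with $\max_k\|u^k-u_*^k\|_D\le\delta$ can be computed in a number of sweeps bounded by a polynomial in $\log K$, $|\log h_{\min}|$ and $\log(1/\delta)$. The degree of the polynomial is absolute.

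*Proof.* We may assume $L'>0$. Estimate (20) applies to $u_*$, so $W\log\Gamma$ has an a priori polynomial bound in $\log K$ and $|\log h_{\min}|$. Using this bound, choose $\varepsilon$ to satisfy the condition of Theorem 5.3 and $\Gamma^W\varepsilon\le\min\{\delta,\sqrt{d_{\min}}\,\varrho\}$. The quantities $|\log R|$, $|\log\varrho|$, $|\log d_{\min}|$ and $\log(1+\lambda_S)$ are all $O(\ell+|\log h_{\min}|)$. The claim follows from Proposition 5.4, (20) and (24). ∎

## 6 Conclusions

For the schemes considered here, history dependence does not force the time steps to be solved in order. With Prandtl–Ishlinskii hysteresis, all steps together form a monotone equation that one fixed linear operator preconditions up to $O((1+L)^2\log^3K)$. With Preisach hysteresis satisfying Assumption 2.1, polylogarithmically many such equations suffice in dimensions one and two.

These are complexity results. The constants are large, the logarithmic exponents are high in the Preisach case, and $L$ is large for ferromagnetic materials. We report no computations and claim no speedup at practical values of $K$. It remains open to improve the dependence on $L$, to remove the dependence on $\operatorname{Var}(u)$ for the Preisach model in dimension three, and to treat vector hysteresis, where the ordering behind Definition 3.1 is unavailable.

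## Appendix A Proof of Lemma 3.1

Let $k_1<\dots<k_m$ be the points of $s+2^j\mathbb Z$ in $[1,K]$, and set

$$
q_{j,s}=\sum_{l=1}^m|\check e^{k_l}-\check e^{k_l-2^j}|^2=|e^{k_1}+e^{k_m}|^2+\sum_{l=2}^m|e^{k_l}-e^{k_{l-1}}|^2 .
$$

Then $|e|_*^2=\sum_j\mathbb E\,q_{j,s}$ and $q_{j,s}\le2Q_{j,s}(e)$. This proves the first assertion.

For the second, note that a step function with values $c_l$ on disjoint intervals, and zero elsewhere, has squared 2-variation at most $4\sum_lc_l^2$. For $1\le k\le K$, put $e_{(j)}^k=\check e^p$, where $p$ is the last point of $s+2^j\mathbb Z$ not exceeding $k$. Then

$$
e=e_{(J)}+\sum_{j<J}(e_{(j)}-e_{(j+1)}).
$$

On a grid interval $[p,p+2^j)$, the $j$-th term of the sum equals $0$ or $\check e^p-\check e^{p-2^j}$. The term $e_{(J)}$ equals $\frac12(\check e^p-\check e^{p-K})$. Each residue of $p$ modulo $K$ occurs at most twice among the intervals meeting $[1,K]$. Hence $[e]\le\sum_j(8q_{j,s})^{1/2}$. Cauchy–Schwarz and averaging give $[e]^2\le8\ell|e|_*^2$.

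For the third, every frequency satisfies $\pi/K\le|\theta|\le\pi$. Choose $j\le J$ with $\pi/2<2^j|\theta|\le\pi$. The $j$-th term of (5) shows that
$$\lambda(\theta)\ge\frac2\pi|\theta|\ge\frac2\pi|1-\exp(\mathrm i\theta)| .$$
Since
$$B(y,v)=\sum_{k=1}^K(\check y^k-\check y^{k-1})v^k-y^Kv^1,$$
Parseval's identity and the first two assertions give

$$
|B(y,v)|\le\tfrac\pi2|y|_*|v|_*+\tfrac12[y][v]\le\big(1+\tfrac\pi2\big)\sqrt{2\ell}\,[y]\,|v|_*\le4\sqrt\ell\,[y]\,|v|_* .\qquad∎
$$

## Appendix B The Anchored Extragradient Estimate

We recall the potential argument of [15, 16] for (16). Norms and inner products are those of $X$. Write $t=\Lambda_+^{-1}$, $F_m=F(z_m)$ and $\tilde F=F(z_{m+1/2})$. The update rule gives

$$
\begin{aligned}
m(m+1)(z_{m+1}-z_m)&=-(m+1)(z_{m+1}-z_0)-t(m+1)^2\tilde F\\
&=-m(z_m-z_0)-tm(m+1)\tilde F .
\end{aligned}
$$

Monotonicity between $z_m$ and $z_{m+1}$ therefore implies

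$$
(m+1)(F_{m+1},z_{m+1}-z_0)+t(m+1)^2(F_{m+1},\tilde F)\le m(F_m,z_m-z_0)+tm(m+1)(F_m,\tilde F).
$$

Lipschitz continuity gives $\|F_{m+1}-\tilde F\|\le\|\tilde F-\frac m{m+1}F_m\|$, that is,

$$
(m+1)^2\|F_{m+1}\|^2-2(m+1)^2(F_{m+1},\tilde F)\le m^2\|F_m\|^2-2m(m+1)(F_m,\tilde F).
$$

Add $t/2$ times this inequality to the previous one. It follows that $\frac t2m^2\|F_m\|^2+m(F_m,z_m-z_0)$ is nonincreasing in $m$. This quantity vanishes at $m=0$. Using monotonicity once more, we obtain for $m\ge1$

$$
\tfrac12tm\|F_m\|^2\le(F_m,z_0-z_m)\le(F_m,z_0-u_*),
$$

which proves (16). ∎
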